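\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tp}{\intercal}

\title[Robust Stability via Reweighted Multiplicative Noise]
{Robust Stability of Discrete-Time Linear Systems via Reweighted
Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Multiplicative noise can stand in for unknown parameters when one certifies
stability of a discrete-time linear system. Gravell, Mohajerin Esfahani and
Summers proved that $A+\sum_i\mu_iA_i$ is stable for all $|\mu_i|<\eta_i$ if
an auxiliary system is mean-square stable. That system has mean dynamics $cA$,
where $c^2=1+\sum_i\eta_i$, and independent zero-mean noises of variance at
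least $c^2\eta_i$ in the directions $A_i$. We prove this directly from the
definition of mean-square stability, with no Lyapunov function. The perturbed
trajectory is a weighted mean of the noisy trajectories, and the
Cauchy--Schwarz inequality bounds that mean. For positive variances, the same
argument covers time-varying parameters in an ellipsoid, which cannot be
enlarged without further information on the matrices.
\end{abstract}

\maketitle

\section{Introduction}

A controller designed from an estimated model must tolerate the errors in that
model. One way to arrange this is to replace the unknown parameter errors by
white multiplicative noise and to design for mean-square stability. The true
errors are not white noise, so the method needs a theorem that turns
\emph{stochastic} stability into \emph{robust} stability.

Such theorems are usually proved with quadratic Lyapunov functions
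(\cite{boyd}). In continuous time, Bernstein \cite{bernstein} combined
multiplicative noise with a shift of the dynamics. Related Lyapunov bounds,
including bounds for ellipsoidal parameter sets, appear in \cite{BH}; see
\cite{HHB} for Lyapunov bounds in discrete time. Gravell, Mohajerin Esfahani
and Summers \cite{GMS} gave two discrete-time theorems, and the reverse
implication was studied in \cite{GS}. We take as the main result
\cite[Theorem~4.1]{GMS}, which deduces robustness from mean-square stability
of a scaled auxiliary system. Its companion \cite[Theorem~3.2]{GMS} assumes an
additional inequality for a given Lyapunov matrix.

The original proof of the main result first obtains a Lyapunov matrix from the
converse Lyapunov theorem for mean-square stability. It then bounds two
families of cross terms, repeats this at the $2^p$ corners of the parameter
box, passes to the interior by Schur complements, and applies Lyapunov's
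theorem. The middle steps can be merged by convexity, but the two Lyapunov
theorems remain. Alternatively, one can combine the Kronecker-product test for
mean-square stability (see \cite{lototsky}) with Pascoe's Gelfand-type formula
for the outer spectral radius \cite[Theorem~1.1]{pascoe}. Both routes first
replace mean-square stability by an algebraic criterion.

This suggests the following \textbf{question}:\\
\emph{Can the perturbed trajectory be read off from the noisy trajectories
themselves, so that no stability criterion is needed?}

It can, by multiplying the noisy trajectory by a suitable scalar weight before
averaging. The ingredients are known. Bounding a reweighted mean by
Cauchy--Schwarz is a standard likelihood-ratio argument (e.g.\ \cite{CR}).
Ogura, Preciado and Jungers \cite[Theorem~3]{OPJ} use products of weights to
bound from below the first-moment growth of random matrix products, and credit
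the case of scalar weights in $[-1,1]$ to Barth\'elemy and Marx. Our weights
are instead normalized in mean square, and are a probabilistic form of the
unit coefficient vectors in Pascoe's formula. We have not found this argument
applied to the theorem of \cite{GMS}.

The contributions of this note are as follows:
\begin{itemize}
\item We prove \cite[Theorem~4.1]{GMS}, boundary of the box included, using
only independence and the Cauchy--Schwarz inequality
(Theorem~\ref{thm:main}).
\item For positive variances, we extend the proof to time-varying parameters
in an ellipsoid. No larger set is guaranteed by the scaling and the variances
alone (Theorem~\ref{thm:ellipsoid}).
\item For completeness, we prove \cite[Theorem~3.2]{GMS}
(Theorem~\ref{thm:shared}). Here we only condense the original computation and
supply the strict decrease that it needs.
\end{itemize}

Section~\ref{sec:problem} fixes the setting, and Sections~\ref{sec:weights}
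and~\ref{sec:shared} contain the theorems. Section~\ref{sec:input} adds
feedback, Section~\ref{sec:example} works an example, and
Section~\ref{sec:conclusion} concludes.

\section{Problem formulation}\label{sec:problem}

Fix $p\ge1$, a nominal matrix $A\in\RR^{n\times n}$ and uncertainty directions
$A_1,\dots,A_p\in\RR^{n\times n}$. For $\mu\in\RR^p$, the perturbed
deterministic system is
\begin{equation}\label{eq:det}
z_{t+1}=A(\mu)z_t,\qquad A(\mu)=A+\sum_{i=1}^p\mu_iA_i .
\end{equation}
It is \emph{stable} if $z_t\to0$ for every $z_0$. For a scaling $c\ge1$, the
auxiliary stochastic system is
\begin{equation}\label{eq:sto}
x_{t+1}=M_tx_t,\qquad M_t=cA+\sum_{i=1}^p\gamma_{ti}A_i .
\end{equation}
As in \cite{GMS}, the real random variables $\gamma_{ti}$ are independent over
all $t$ and $i$, with mean zero and finite variances $\alpha_i$. The initial
state is deterministic, and $\|\cdot\|$ is the Euclidean norm.

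\begin{Def}[Mean-square stability]
We call \eqref{eq:sto} \emph{mean-square stable} when
$\EE[x_tx_t^\tp]\to0$ for every $x_0\in\RR^n$.
\end{Def}

Taking the trace gives $\EE\|x_t\|^2\to0$, which is the form we use.

\section{Robustness via reweighted trajectories}\label{sec:weights}

\subsection{Scalar case}
This case serves only to motivate the weight. Let $n=p=1$, $A_1=1$ and
$\alpha=\alpha_1>0$. Cauchy--Schwarz in $\RR^2$ gives
\[
(A+\mu)^2\le\Big(\frac1{c^2}+\frac{\mu^2}{\alpha}\Big)\big(c^2A^2+\alpha\big).
\]
With $w_t=1/c+\mu\gamma_{t1}/\alpha$, this reads
$(\EE[w_tM_t])^2\le\EE[w_t^2]\,\EE[M_t^2]$. The weight $w_t$ does not depend
on $A$, and it works just as well for matrices.

\subsection{Multivariate case}

\begin{Thm}[{\cite[Theorem~4.1]{GMS}, with the boundary included}]
\label{thm:main}
Suppose that $\eta_i\ge0$ and that \eqref{eq:sto} is mean-square stable with
\[
c^2=1+\sum_{i=1}^p\eta_i,\qquad \alpha_i\ge c^2\eta_i\quad(i=1,\dots,p).
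\]
Then \eqref{eq:det} is stable whenever $|\mu_i|\le\eta_i$ for all $i$.
\end{Thm}

\begin{proof}
Define the scalar weights
\begin{equation}\label{eq:weight}
w_t=\frac1c+\sum_{i=1}^p\frac{\mu_i}{\alpha_i}\gamma_{ti},
\end{equation}
reading $0/0$ as $0$ (if $\alpha_i=0$, then $\mu_i=0$). The noises are
centered and uncorrelated, so
\[
\EE[w_tM_t]=A(\mu),\qquad
\EE[w_t^2]=\frac1{c^2}+\sum_{i=1}^p\frac{\mu_i^2}{\alpha_i}
\le\frac1{c^2}+\sum_{i=1}^p\frac{\eta_i}{c^2}=1 .
\]
Put $W_t=w_{t-1}\cdots w_0$. The pairs $(w_t,M_t)$ are square integrable and
independent over time. Hence $\EE[W_t^2]\le1$ and
\begin{equation}\label{eq:mean}
\EE[W_tx_t]=\EE[w_{t-1}M_{t-1}]\cdots\EE[w_0M_0]\,x_0=A(\mu)^tx_0 .
\end{equation}
By the Cauchy--Schwarz inequality,
\[
\|A(\mu)^tx_0\|^2\le\EE[W_t^2]\;\EE\|x_t\|^2\le\EE\|x_t\|^2\to0 .\qedhere
\]
\end{proof}

The proof of the main theorem is now complete. Nothing below is needed for it.

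\subsection{Time-varying perturbations and sharpness}

The box was used only to ensure $\EE[w_t^2]\le1$. This condition describes an
ellipsoid, and it is the exact condition.

\begin{Thm}\label{thm:ellipsoid}
Suppose that $c\ge1$ and all $\alpha_i>0$, and set
$\kappa(\mu)=c^{-2}+\sum_{i=1}^p\mu_i^2/\alpha_i$.
\begin{enumerate}
\item[(a)] Let $z_{t+1}=A(\mu^{(t)})z_t$ and $z_0=x_0$, where the
$\mu^{(t)}\in\RR^p$ are deterministic and $\kappa(\mu^{(t)})\le1$. Then
\[
z_t^\tp Qz_t\le\EE[x_t^\tp Qx_t]\qquad\text{for all $t\ge0$ and $Q\succeq0$.}
\]
In particular, $z_t\to0$ if \eqref{eq:sto} is mean-square stable.
\item[(b)] If $\kappa(\mu)>1$, then there are $A,A_1,\dots,A_p$, with $n=1$,
for which \eqref{eq:sto} is mean-square stable and \eqref{eq:det} is not
stable.
\end{enumerate}
\end{Thm}

\begin{proof}
(a) Use $\mu^{(t)}$ in \eqref{eq:weight}. Then $\EE[w_tM_t]=A(\mu^{(t)})$ and
$\EE[w_t^2]=\kappa(\mu^{(t)})\le1$. As in \eqref{eq:mean}, we get
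$Q^{1/2}z_t=\EE[W_tQ^{1/2}x_t]$ with $\EE[W_t^2]\le1$. Apply Cauchy--Schwarz.

(b) Write $\kappa=\kappa(\mu)$, and take $A=1/(c^2\kappa)$ and
$A_i=\mu_i/(\alpha_i\kappa)$. Then $M_t=w_t/\kappa$, so
$\EE[x_t^2]=\kappa^{-t}x_0^2\to0$. However, $A(\mu)=\kappa/\kappa=1$.
\end{proof}

\begin{Rem}
The proof in \cite{GMS} also shows that a Lyapunov matrix of the auxiliary
system serves the whole box. This is recovered from a single time step. If
$\EE[w_0^2]\le1$ and $P\succeq0$, then Cauchy--Schwarz applied to
$P^{1/2}A(\mu)x=\EE[w_0P^{1/2}M_0x]$ gives
\[
A(\mu)^\tp PA(\mu)\preceq c^2A^\tp PA+\sum_{i=1}^p\alpha_iA_i^\tp PA_i .
\]
\end{Rem}

\section{Robustness via a given Lyapunov function}\label{sec:shared}

For $c=1$ the ellipsoid shrinks to the point $\mu=0$. A margin for the
unscaled system therefore needs more information on the matrices, and the
companion theorem supplies it as a matrix inequality.

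For a symmetric matrix $S$, let $S^+$ be obtained by replacing its negative
eigenvalues by zero. Since $S\preceq S^+$ and $0\preceq S^+$, we have
\begin{equation}\label{eq:plus}
aS\preceq bS^+\qquad\text{whenever }0\le a\le b .
\end{equation}

\begin{Thm}[{\cite[Theorem~3.2]{GMS}}]\label{thm:shared}
Suppose that $\alpha_i>0$, $Q\succeq I$ and $P\succ0$ satisfy
\[
P-A^\tp PA=D,\qquad\text{where}\quad D=pQ+\sum_{i=1}^p\alpha_iA_i^\tp PA_i .
\]
Put $S_i=A_i^\tp PA+A^\tp PA_i$ and $S_{ij}=A_i^\tp PA_j+A_j^\tp PA_i$, and
let $\eta_i>0$ satisfy
\begin{equation}\label{eq:lmi}
\sum_{i=1}^p\eta_iS_i^++\sum_{i,j=1}^p\eta_i\eta_jS_{ij}^+\preceq D .
\end{equation}
Then \eqref{eq:det} is stable whenever $0\le\mu_i<\eta_i$ for all $i$.
\end{Thm}

\begin{proof}
Let $r=\max_i\mu_i/\eta_i<1$, so that $\mu_i\le r\eta_i$ and
$\frac12\mu_i\mu_j\le r\eta_i\eta_j$. By \eqref{eq:plus}, \eqref{eq:lmi} and
$D\succeq I$,
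\[
P-A(\mu)^\tp PA(\mu)
=D-\sum_i\mu_iS_i-\frac12\sum_{i,j}\mu_i\mu_jS_{ij}
\succeq(1-r)D\succeq(1-r)I .
\]
Summing along \eqref{eq:det} gives $(1-r)\sum_t\|z_t\|^2\le z_0^\tp Pz_0$, so
$z_t\to0$.
\end{proof}

\begin{Rem}
In \cite{GMS}, mean-square stability is also assumed, only so that such a $P$
exists. The computation there ends with the non-strict inequality
$P\succeq A(\mu)^\tp PA(\mu)$. The factor $1-r$ above provides the strict
decrease.
\end{Rem}

\section{Input uncertainties and guaranteed cost}\label{sec:input}

Let $B,B_1,\dots,B_q\in\RR^{n\times m}$, and fix a gain
$K\in\RR^{m\times n}$. The perturbed and auxiliary closed loops are
\begin{align}
z_{t+1}&=\Big(A+BK+\sum_{i=1}^p\mu_iA_i+\sum_{j=1}^q\nu_jB_jK\Big)z_t,
\label{eq:cl-det}\\
x_{t+1}&=\Big(c(A+BK)+\sum_{i=1}^p\gamma_{ti}A_i
+\sum_{j=1}^q\delta_{tj}B_jK\Big)x_t .\label{eq:cl-sto}
\end{align}
Here the $\delta_{tj}$ have mean zero and variances $\beta_j$, and all the
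noises are independent. Because the proof compares trajectories, it bounds
the cost as well.

\begin{Cor}
Suppose that all $\alpha_i,\beta_j>0$, that \eqref{eq:cl-sto} is mean-square
stable, and that
\[
\frac1{c^2}+\sum_{i=1}^p\frac{\mu_i^2}{\alpha_i}
+\sum_{j=1}^q\frac{\nu_j^2}{\beta_j}\le1 .
\]
Then \eqref{eq:cl-det} is stable. Moreover, for $z_0=x_0$ and $Q,R\succeq0$,
\[
\sum_{t=0}^\infty z_t^\tp(Q+K^\tp RK)z_t
\le\sum_{t=0}^\infty\EE\big[x_t^\tp(Q+K^\tp RK)x_t\big].
\]
\end{Cor}

\begin{proof}
Apply Theorem~\ref{thm:ellipsoid}(a) with nominal matrix $A+BK$, the $p+q$
directions $A_i$ and $B_jK$, and the matrix $Q+K^\tp RK$. Then sum over $t$.
\end{proof}

\section{Numerical example}\label{sec:example}

The pendulum model of \cite[Section~6]{GMS} has
\[
A=\begin{bmatrix}1&0.1\\0.5&1\end{bmatrix},\qquad
B=\begin{bmatrix}0\\0.1\end{bmatrix},\qquad
A_1=\begin{bmatrix}0&0\\1&0\end{bmatrix},
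\]
and no input uncertainty. Take $K=\begin{bmatrix}-105&-20\end{bmatrix}$, for
which $(A+BK)^2=0$. The first coordinate $y_t$ of \eqref{eq:cl-sto} then obeys
$y_{t+2}=0.1\,c\,\gamma_{t1}y_t$, and the second coordinate equals
$10(y_{t+1}/c-y_t)$. Thus mean-square stability holds exactly when
$c^2\alpha_1<100$.

Theorem~\ref{thm:main} applies when $\eta_1(1+\eta_1)^2<100$, and certifies
$|\mu_1|<4$. Theorem~\ref{thm:ellipsoid}, with $c^2=2$ and $\alpha_1$ close to
$50$, certifies $|\mu_1|<5$. The same improvement can be obtained from
Theorem~\ref{thm:main} by rescaling $A_1$. The eigenvalues of $A+BK+\mu_1A_1$
satisfy $\lambda^2=\mu_1/10$, so the true range is $|\mu_1|<10$. The ellipsoid
is therefore exact as a guarantee over all systems, but can be conservative
for a particular one.

\section{Conclusion and future work}\label{sec:conclusion}

The main theorem of \cite{GMS} follows from the identity
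$A(\mu)^tx_0=\EE[W_tx_t]$. Its hypotheses on the scaling and the variances
serve only to keep the second moment of the weight at most one.

The identity relies on independence over time and on linearity in the state.
It would be useful to know which weights, if any, give comparable margins for
correlated noise or for nonlinear dynamics.

\end{document}
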